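\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{ax}{A}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}[1]{\mathbf{1}^{#1}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Ordinal and fixed-size characterizations of the $\chi^2$ dissimilarity measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two ordinal axioms, on transfers and on pooling, imposed at a single sample size $k$, force a ranking of samples to agree with the $\chi^2$ ranking up to $O(1/k)$ in $\chi^2$ distance, away from the largest value of that distance. This order is optimal for three or more categories. Adding homogeneity and an Archimedean condition characterizes the $\chi^2$ ranking exactly. We also show that, when the expected counts are integers, the characterization of Bouyssou, Marchant and Pirlot holds at a single sample size, without homogeneity.
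\end{abstract}

\section{Introduction}

Consider $n\ge2$ categories, indexed by $N=\{1,\dots,n\}$. A sample is a non-zero vector $x=(x_1,\dots,x_n)$ of non-negative integer counts, and its size is $s(x)=\sum_i x_i$. We write $X$ for the set of samples and $X_k$ for the finite set of those of size $k$. A reference distribution is a probability vector $\pi$ with positive, possibly irrational, components. A dissimilarity measure assigns to $x$ and $\pi$ a number $f(x,\pi)\ge0$ that vanishes exactly when $x/s(x)=\pi$. We omit $\pi$ when it is fixed. The measures of interest are
\[
\chi_0^2(x)=\sum_{i\in N}\frac{(x_i/s(x)-\pi_i)^2}{\pi_i}
\qquad\text{and}\qquad
\chi_1^2(x)=s(x)\,\chi_0^2(x).
\]
The second is Pearson's statistic. We call $\chi_0=\sqrt{\chi_0^2}$ the $\chi^2$ distance.

Kaufman, Mathai and Rathie \cite{KMR} characterized $\chi_0^2$ by letting $n$ vary. For fixed $n$, rational $\pi$ and $\omega\in\{0,1\}$, Bouyssou, Marchant and Pirlot \cite{BMP} characterized the positive multiples of $\chi^2_\omega$ by three numerical identities. One links different sample sizes, one is a parallelogram law, and one prescribes the weights $1/\pi_i$. They mention dissimilarity rankings, studied with other axioms in \cite{CDF}, as a further subject of interest.

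A test of fit uses only the way a statistic ranks the samples of one size. Our main result, Theorem~\ref{T1}, assumes nothing beyond two properties of this ranking. It drops the first identity of \cite{BMP}, keeps only an ordinal consequence of the second, and replaces the third by the Pigou--Dalton transfer principle \cite{Dalton}. It determines the ranking up to the effect of moving a bounded number of individuals, away from the maximum of $\chi_0$. An exact ordinal characterization follows when sizes vary (Theorem~\ref{T2}). Theorem~\ref{T3} strengthens both theorems of \cite{BMP} in their own numerical setting.

Our pooling axiom is a discrete form of the mixture symmetry of Chew, Epstein and Segal \cite{CES}, who used it to obtain quadratic utilities. See also \cite{ES}, and \cite{Segal} for versions with a single mixing weight. Ficken \cite{Ficken} and Lorch \cite{Lorch} characterized Euclidean norms by similar conditions. These works concern norms or continuous preferences on convex sets. Here the domain is finite, neither continuity nor convexity of the ranking is assumed, and the conclusion is quantitative.

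The axioms and theorems are in Section 2. Independence is examined in Section 3, and Section 4 discusses $p$-values and open points. The theorems are proved in Section 5.

\section{Axioms and results}

We first recall the three axioms of \cite{BMP}. Let $\one{i}$ be the $i$th unit vector. Axioms A2--A5 refer to one size $k$; when no size is specified, they are required for all $k$.

\begin{ax}
\emph{Homogeneity of degree $\omega$.} $f(\lambda x)=\lambda^\omega f(x)$ for every $x\in X$ and every integer $\lambda\ge1$.
\end{ax}

\begin{ax}
\emph{Inverse Effects.} The ratio $f(k\pi+\one i-\one j,\pi)/(1/\pi_i+1/\pi_j)$ is the same for all $i\ne j$ and all $\pi$ with $k\pi\in X$.
\end{ax}

\begin{ax}
\emph{Deviations Balancedness.} Whenever all four arguments lie in $X_k$,
\[
f(x+y-k\pi)+f(x-y+k\pi)=2f(x)+2f(y).
\]
\end{ax}

\emph{Restricted Inverse Effects} is A2 for one given $\pi$. We call \emph{Elementary Balancedness} the special case of A3 in which $y=k\pi+\one i-\one j$ with $i\neq j$.

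We turn to the ordinal axioms. The first says that, when two samples are mixed, it cannot be better to give the larger weight to the worse one.

\begin{ax}
\emph{Pooling.} If $x,y\in X_k$, $\frac12<\lambda<1$ and $\lambda x+(1-\lambda)y\in X_k$, then
\[
f(x)\ge f(y)\ \Longrightarrow\ f\big(\lambda x+(1-\lambda)y\big)\ge f\big((1-\lambda)x+\lambda y\big).
\]
\end{ax}

\emph{Restricted Pooling} is the case $\lambda=2/3$. Under Homogeneity, it says that $f(x)\ge f(y)$ implies $f(2x+y)\ge f(x+2y)$ for samples of equal size. Every polynomial $q$ of degree at most 2, and in particular $\chi_0^2$ on $X_k$, satisfies Pooling, because
\begin{equation}\label{quad}
q(m+\tau w)-q(m-\tau w)=\tau\big(q(m+w)-q(m-w)\big).
\end{equation}

The second axiom says that the fit improves when an individual moves to a less represented category, provided the imbalance is not reversed.

\begin{ax}
\emph{Transfers.} If $x,y\in X_k$, $y=x-\one i+\one j$ with $i\ne j$, and $y_i/\pi_i\ge y_j/\pi_j$, then $f(y)<f(x)$.
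\end{ax}

This holds for $\sum_i\pi_i h(x_i/(k\pi_i))$ whenever $h$ is strictly convex. It is thus shared by $\chi_0^2$ and by the Kullback--Leibler and Hellinger divergences.

In our main result, note that $1/\min_i\pi_i-1$ is the largest value of $\chi_0^2$.

\begin{thm}\label{T1}
Fix $\pi$ and $0<t<1/\min_i\pi_i-1$. There is a constant $C=C(\pi,t)$ with the following property. For every $k$, every $f:X_k\to\RR$ satisfying Transfers and Pooling, and all $x,y\in X_k$ with $\chi_0^2(y)\le t$,
\[
\chi_0(x)>\chi_0(y)+\frac Ck\quad\Longrightarrow\quad f(x)>f(y).
\]
For $n\ge3$, whatever $\pi$ and $t$, the term $C/k$ cannot be replaced by $o(1/k)$. If Pooling is weakened to Restricted Pooling, the implication holds with $C(1+\log k)/k$ in place of $C/k$.
\end{thm}

Homogeneity removes the error term and the restriction on $y$. To settle ties we use a weak condition in the spirit of Young's continuity axiom \cite{Young}.

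\begin{ax}
\emph{Archimedean Property.} If $s(x)=s(y)$ and $f(x)>f(y)$, then $f(\lambda x+y)\ge f(\lambda y+y)$ for some integer $\lambda\ge1$.
\end{ax}

It holds for $s(x)^\omega F(x/s(x))$ whenever $F$ is continuous, as one sees by letting $\lambda\to\infty$.

\begin{thm}\label{T2}
Fix $\pi$ and $\omega\in\RR$. A dissimilarity measure $f$ satisfies Homogeneity of degree $\omega$, Restricted Pooling, Transfers and the Archimedean Property iff
\[
f(x)=s(x)^\omega\,\varphi\big(\chi_0^2(x)\big)
\]
for some strictly increasing function $\varphi$ on the range of $\chi_0^2$. The first three axioms already imply $f(x)/s(x)^\omega>f(y)/s(y)^\omega$ whenever $\chi_0^2(x)>\chi_0^2(y)$.
\end{thm}

The last result recovers the numerical values of $\chi^2$ from a single size.

\begin{thm}\label{T3}
Let $f$ be a dissimilarity measure and fix $k$.
\begin{enumerate}
\item[(a)] Fix $\pi$ with $k\pi\in X$. If $f$ satisfies Elementary Balancedness at size $k$, then on $X_k$ it is a quadratic form in $x-k\pi$, and so satisfies Pooling.
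\item[(b)] For such a $\pi$, $f$ satisfies Elementary Balancedness and Restricted Inverse Effects at size $k$ iff $f=\gamma\chi_1^2$ on $X_k$ for some $\gamma>0$. The first axiom suffices when $n=2$.
\item[(c)] If $\pi$ ranges over all reference distributions with $k\pi\in X$, the equivalence in (b) holds with Inverse Effects and with $\gamma$ independent of $\pi$.
\end{enumerate}
\end{thm}

Theorems 2.1 and 2.2 of \cite{BMP} follow. Indeed, add Homogeneity of degree $\omega$ and write $f=\gamma_k s^\omega\chi_0^2$ on $X_k$ when $k\pi\in X$. Replication gives $\gamma_k=\gamma_{kk'}=\gamma_{k'}$ for any two such sizes, and for rational $\pi$ every sample has a multiple of such a size.

\section{Independence of the axioms}

Let $n\ge3$, let $\pi$ be rational and put $u=x/s(x)-\pi$. Each measure below satisfies three axioms of Theorem~\ref{T2} without having the stated form, and therefore violates the fourth.

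\emph{Homogeneity.} Take $s^{\omega+1}\chi_0^2$.

\emph{Restricted Pooling.} Take $s^\omega F$ with $F=\chi_0^2+\sum_i\max(u_i,0)^2/\pi_i$. The ratio $F/\chi_0^2$ is constant on each ray from $u=0$. If $\pi_i<1/2$, it takes the different values $2-\pi_i$ and $1+\pi_i$ in the directions $\pm(\one i-\pi)$. Suitable points on these two rays are ranked oppositely by $F$ and $\chi_0^2$.

\emph{Transfers.} Take $s^\omega F$ with $F=\chi_0^2+u_1^2$. The same argument applies, with the directions $\one1-\one2$ and $\one2-\one3$.

\emph{Archimedean Property.} Rank the vectors $u$ by $\chi_0^2$ and break ties by $u_1$. The domain is countable, so this ranking has a real representation $F$, which we normalize by $F(0)=0$. Take $s^\omega F$. Pooling follows from \eqref{quad} applied to both criteria, but $F(u)\ne F(-u)$ for small $u$ with $u_1\neq 0$.

The reversals in the second and third examples persist under replication. Hence neither axiom can be removed from Theorem~\ref{T1}.

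\section{Discussion}

By Theorem~\ref{T1}, any statistic $f$ satisfying Transfers and Pooling gives nearly the same $p$-values as Pearson's. If $Z$ is multinomial with parameters $k$ and $\pi$, then, uniformly in $f$ and $y\in X_k$,
\[
\Pr\big(f(Z)\ge f(y)\big)=\Pr\big(\chi_1^2(Z)\ge\chi_1^2(y)\big)+O(k^{-1/2}).
\]
To see this, fix $t$. If $\chi_0^2(y)\le t$, the two events can differ only when $\sqrt k\,\chi_0(Z)$ is within $C/\sqrt k$ of $\sqrt k\,\chi_0(y)$. By the multivariate Berry--Esseen theorem \cite{Bentkus}, the distribution function of $\sqrt k\,\chi_0(Z)$ is uniformly within $O(k^{-1/2})$ of that of the chi law with $n-1$ degrees of freedom, whose density is bounded. If $\chi_0^2(y)>t$, both events imply $\chi_0(Z)\ge\sqrt t-C/k$. This has probability $O(1/k)$, since $\chi_0^2(Z)$ has mean $(n-1)/k$.

We leave two questions open: whether $C$ can always be chosen independently of $t$, and whether the logarithm is needed under Restricted Pooling. Neither affects Theorem~\ref{T2}.

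\section{Proofs}

The idea for Theorem~\ref{T1} is as follows. The axioms make the ranking nearly invariant under certain reflections, and then under a dense set of rotations. Two wrongly ranked points can therefore be brought close together. Pulling them apart again with Pooling multiplies the error by a large factor. The largest error must then be comparable to the errors made along the way.

Equip $V=\{u\in\RR^n:\sum_iu_i=0\}$ with the inner product $\ip uv=\sum_iu_iv_i/\pi_i$. Let $\Omega=\{u\in V:u_i\ge-\pi_i\text{ for all }i\}$. We identify $x\in X_k$ with $u=x/k-\pi$, so that $X_k$ becomes a set $\Omega_k\subset\Omega$ and $\chi_0(x)=\nm u$. The largest norm in $\Omega$ is $R=(1/\min_i\pi_i-1)^{1/2}$. Fix $r_0>0$ such that $\Omega$ contains the closed ball of radius $r_0$ about $0$. The vectors $\alpha_{ij}=\one i-\one j$, $i\ne j$, are called \emph{roots}.

In Lemmas~\ref{line}--\ref{out}, $f:\Omega_k\to\RR$ satisfies Transfers and either Pooling or Restricted Pooling. We put $\varepsilon=1/k$ in the first case and $\varepsilon=(1+\log_3k)/k$ in the second. Constants in $O(\cdot)$ and thresholds in ``$k$ large'' may depend on $\pi$ and on parameters fixed beforehand. They never depend on $k$, on $f$ or on the points considered.

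For $u\in\Omega$, choose a nearest point $[u]\in\Omega_k$, so that $[u]=u+O(1/k)$. Write $u\succeq v$ if $f([u])\ge f([v])$, and $u\succ v$ if the inequality is strict. Transfers says that, for every root $\alpha$,
\begin{equation}\label{T}
u\in\Omega_k,\ \ip{u-\alpha/k}{\alpha}\ge0\quad\Longrightarrow\quad u-\alpha/k\in\Omega_k,\ u\succ u-\alpha/k.
\end{equation}
Membership in $\Omega_k$ is automatic here, as $y_i/\pi_i\ge y_j/\pi_j>0$ in the notation of A5.

The letter $M$ always denotes a power of 3. If $m\pm w\in\Omega_k$ and $m\pm Mw\in\Omega$, then the points $m\pm3w,m\pm9w,\dots,m\pm Mw$ lie in $\Omega_k$. Repeated use of Restricted Pooling gives
\begin{align}
m+Mw\succeq m-Mw&\ \Longrightarrow\ m+w\succeq m-w,\label{P1}\\
m+w\succ m-w&\ \Longrightarrow\ m+Mw\succ m-Mw,\label{P2}
\end{align}
the second line being the contrapositive of the first for $-w$.

\begin{lemma}\label{line}
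Let $\alpha$ be a root, let $z_0\in V$ be orthogonal to $\alpha$, and put $z_\tau=z_0+\tau\alpha/k$ for real $\tau$. If $z_a,z_b\in\Omega_k$, $a<b$ and $z_a\succeq z_b$, then $a<0$ and $a+b\le2k\varepsilon$.
\end{lemma}

\begin{proof}
The gap $h=b-a$ is an integer between $1$ and $k$. By \eqref{T}, $z_{\tau+1}\succ z_\tau$ whenever $\tau\ge0$ and both points are in $\Omega_k$. Hence $a<0$.

Under Pooling, we may shrink the pair about its midpoint until its gap is 1 or 2. The left parameter is still negative, so $a+b<2$.

Under Restricted Pooling, we prove $(a+b)/2\le1+\log_3h$ by induction on $h$. This is clear if $b<2$. Otherwise choose $b'\in\{b,b-1,b-2\}$ with $b'-a$ divisible by 3. Then $b'\ge0>a$ and $z_a\succeq z_b\succeq z_{b'}$. The two trisection points of the segment from $z_a$ to $z_{b'}$ satisfy the hypotheses of the lemma, with gap at most $h/3$. By induction, $(a+b)/2-1\le(a+b')/2\le1+\log_3(h/3)$.
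\end{proof}

\begin{lemma}\label{cone}
\begin{enumerate}
\item[(a)] Let $c_0=\max_{i\neq j}\nm{\alpha_{ij}}^2$. If $v\in\Omega_k$ and $\nm v\ge c_0/k$, there is a root $\alpha$ with $v-\alpha/k\in\Omega_k$ and $v\succ v-\alpha/k$.
\item[(b)] For each $a>0$ there is $c>0$ such that $u\succ v$ whenever $u,v\in\Omega$ have norms at least $a$ and, for some $\lambda\in[0,1]$,
\[
1-\lambda\ge c\,\big(\nm{v-\lambda u}+1/k\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a unit vector $\theta\in V$, put $t_i=\theta_i/\pi_i$, so that $\ip\theta{\alpha_{ij}}=t_i-t_j$. From $\sum\pi_it_i=0$ and $\sum\pi_it_i^2=1$ we get $\max t_i-\min t_i\ge1$. Thus every $v$ has a root $\alpha$ with $\ip v\alpha\ge\nm v$, and (a) follows from \eqref{T}.

For (b), comparing coordinates shows that
\[
\theta=\sum_{t_i>t_j}\pi_i\pi_j(t_i-t_j)\,\alpha_{ij}.
\]
The pairs with $t_i-t_j\ge1/2$ form a connected graph on $N$: a maximizer of $t_i$ is joined to a minimizer, and every other index is joined to one of these two. The corresponding roots therefore include a basis of $V$, and their coefficients in the sum are at least $(\min_i\pi_i)^2/2$. Only finitely many bases consist of roots. Hence there is $\kappa\in(0,1/2)$, depending only on $\pi$, such that every vector within $\kappa$ of $\theta$ is a non-negative combination of roots $\alpha$ with $\ip\theta\alpha\ge\kappa$. Indeed, delete the terms with $t_i-t_j<\kappa$ and absorb the total error, which is $O(\kappa)$, in the coefficients of the basis.

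Take $\theta=u/\nm u$. The hypothesis gives $[u]-[v]=(1-\lambda)\nm u\,(\theta+O(1/c))$. For $c$ large, this vector is non-zero and equals $\sum_lh_l\alpha_l/k$, with $h_l\ge0$ and roots $\alpha_l$ such that $\ip\theta{\alpha_l}\ge\kappa$. By Carath\'eodory's theorem for cones, we may take the $\alpha_l$ linearly independent. They are then the edges of a forest on $N$. As $k([u]-[v])$ has integer coordinates, removing leaves one at a time shows that the $h_l$ are integers.

Go from $[u]$ to $[v]$ through the points $[u]-\sum_l\lfloor\tau h_l\rfloor\alpha_l/k$, $0\le\tau\le1$, making simultaneous steps one after the other. Each point visited is within $O(1/k)$ of the segment from $u$ to $v$. Since $\nm{v-\lambda u}+1/k\le1/c$, it has the form $\lambda'u+O(1/c)$ with $\lambda'\ge\lambda$, and moreover $\lambda\nm u\ge a-1/c$. Its inner product with each $\alpha_l$ is thus at least $\kappa a-O(1/c)$, which is positive for $c$ large. By \eqref{T}, every step stays in $\Omega_k$ and strictly lowers $f$.
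\end{proof}

The next lemma extends \eqref{P1} to points outside $\Omega_k$.

\begin{lemma}\label{shrink}
Fix $a>0$ and $M$, and let $k$ be large. Suppose that $u=m+Mw$ and $v=m-Mw$ lie in $\Omega$, that $\nm v\ge a$, and that $u\succeq v$. Then there are $u',v'\in\Omega_k$ with $u'\succeq v'$, $u'=m+w+O(1/k)$ and $v'=m-w+O(1/k)$.
\end{lemma}

\begin{proof}
There is a constant $b$ such that each point of $V$ is within $b/k$ of the set $[u]+(M/k)(V\cap\mathbb Z^n)$. Let $c\ge b/r_0$ be a constant, and choose $v_1$ in this set within $b/k$ of $(1-c/k)v$. Then $v_1=(1-c/k)v+(c/k)z$ with $\nm z\le r_0$, so $v_1$ lies in $\Omega$ and hence in $\Omega_k$. If $c$ is large enough, Lemma~\ref{cone}(b) gives $v\succ v_1$ for $k$ large. Write $[u]=m'+Mw'$ and $v_1=m'-Mw'$. Since $2kw'$ has integer coordinates and $M$ is odd, $m'\pm w'\in\Omega_k$. Apply \eqref{P1}.
\end{proof}

In the next three lemmas, $n\ge3$. For $0<\sigma\le r_0$, call an orthogonal map $g$ of $V$ \emph{$\sigma$-admissible} if the following holds for each compact set $K\subset\{u:0<\nm u<\sigma\}$: for $k$ large, every $u\in K$ satisfies $u\succeq v$ for some $v\in\Omega$ with $v=gu+O(\varepsilon)$. The constants may depend on $g$ and $K$, but must serve for all $f$. A product of $\sigma$-admissible maps is $\sigma$-admissible, because $v$ stays in a fixed compact subset of the punctured ball when $k$ is large.

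\begin{lemma}\label{rot}
There is $\sigma\in(0,r_0)$ such that the closure of the set of $\sigma$-admissible maps contains the rotation group $SO(V)$.
\end{lemma}

\begin{proof}
\emph{Reflections.} Let $S_\alpha$ be the reflection in the hyperplane orthogonal to a root $\alpha$. We show that it is $r_0$-admissible. Let $u\in K$. Changing the sign of $\alpha$ if necessary, write $[u]=z_b$ with $b\ge0$, in the notation of Lemma~\ref{line}. Let $a$ be the least element of $b+\mathbb Z$ with $a+b>2k\varepsilon$. Then $z_a=S_\alpha u+O(\varepsilon)$, and $z_a\in\Omega_k$ for $k$ large. If $a<b$, Lemma~\ref{line} gives $u\succ z_a$ and we take $v=z_a$. Otherwise $0\le2b\le a+b=O(k\varepsilon)$ and we take $v=u$.

\emph{Small rotations.} Let $2\le i<j\le n$. The roots $\alpha_{1i}$ and $\alpha_{1j}$ are independent and have inner product $1/\pi_1>0$, so they form an acute angle $\psi=\psi_{ij}$. Put $\sigma=r_0\min_{i,j}\cos\psi_{ij}$. The product $g$ of the two associated reflections is $r_0$-admissible. It rotates the plane of the two roots by $2\psi$ and fixes its orthogonal complement. Let $J_{ij}$ be the quarter turn of this plane in the same direction, extended by $0$ on the complement, and let $A=(\tan\psi)J_{ij}$. In Cayley's parametrization, $g=(I+A)(I-A)^{-1}$. We claim that
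\[
g_M=(I+A/M)(I-A/M)^{-1},
\]
which rotates the same plane by $2\arctan(M^{-1}\tan\psi)$, is $\sigma$-admissible for every $M$.

For $0<\nm u<\sigma$, put $m=(I-A/M)^{-1}u$, $w=-Am/M$ and $p=m+Mw$. Then
\[
m+w=u,\qquad m-w=g_Mu,\qquad m-Mw=gp.
\]
Since $Am$ is orthogonal to $m$ and $\nm{Am}\le\nm m\tan\psi$, we have $\nm u\le\nm p\le\nm u/\cos\psi<r_0$. So $p\succeq q$ for some $q=gp+O(\varepsilon)$. Lemma~\ref{shrink}, applied to $p$ and $q$, gives
\[
u'\succeq v',\qquad u'=u+O(\varepsilon),\qquad v'=g_Mu+O(\varepsilon),
\]
uniformly for $u$ in compact subsets of the punctured ball of radius $\sigma$.

Now let $u\in K$ and apply this to $(1-c\varepsilon)u$, where $c$ is a constant. For $k$ large, this point lies in the compact set $\{\tau z:\frac12\le\tau\le1,\ z\in K\}$. Therefore $\nm{u'-(1-c\varepsilon)u}\le c_1\varepsilon$ with $c_1$ independent of $c$. If $c$ is large enough, Lemma~\ref{cone}(b) gives $u\succ u'\succeq v'$. As $v'=g_Mu+O(\varepsilon)$, the claim follows.

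\emph{All rotations.} The closure in question is stable under products and contains all $g_M$, whose angles are positive and tend to $0$. It therefore contains $\exp(\tau J_{ij})$ for all real $\tau$. Now $J_{ij}$ is a non-zero multiple of $z\mapsto\ip z{\alpha_{1i}}\alpha_{1j}-\ip z{\alpha_{1j}}\alpha_{1i}$, and $\alpha_{12},\dots,\alpha_{1n}$ is a basis of $V$. So the $J_{ij}$ form a basis of the skew-adjoint maps of $V$. By the inverse function theorem, the products $\prod_{i<j}\exp(\tau_{ij}J_{ij})$ cover a neighbourhood of $I$ in $SO(V)$. Every element of this connected group is a finite product of elements of that neighbourhood.
\end{proof}

Put $r=\sigma/2$. We measure the disagreement between $f$ and $\chi_0^2$ by
\[
D(\rho)=\sup\big\{\nm v^2-\nm u^2:\ u,v\in\Omega,\ u\succeq v,\ \nm u\le\rho,\ \nm v\le\rho\big\}.
\]
This function is non-decreasing, with values in $[0,R^2]$.

\begin{lemma}\label{in}
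For each fixed $M$ and $k$ large, $D(r)\le D(2r)/M+O(\varepsilon)$.
\end{lemma}

\begin{proof}
Let $u\succeq v$ with $\nm u<\nm v\le r$. We may assume $\nm{[v]}\ge c_0/k$, since otherwise $\nm v^2=O(\varepsilon)$. Put $\eta=r/(4M)$. We first find $v'\in\Omega$ such that
\begin{equation}\label{near}
u\succ v',\qquad\nm{v'}=\nm v+O(\varepsilon),\qquad\nm{u-v'}\le5\eta.
\end{equation}
If $\nm v\le2\eta$, it suffices to apply Lemma~\ref{cone}(a) to $[v]$.

Suppose $\nm v>2\eta$. Let $c$ be the constant of Lemma~\ref{cone}(b) for $a=\eta/2$, and fix $\delta\in(0,\eta/r)$ with $2cr\delta<\eta/r$. Since $\dim V\ge2$, the compact group $SO(V)$ is transitive on unit vectors. By Lemma~\ref{rot}, there is a finite set of $\sigma$-admissible maps such that any unit vector is sent within $\delta$ of any other by one of them. Apply one of these maps to $v$, and then Lemma~\ref{cone}(a). For $k$ large we obtain, for every unit vector $\theta$, a point $v_\theta\in\Omega$ with
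\[
v\succ v_\theta,\qquad\nm{v_\theta}=\nm v+O(\varepsilon),\qquad\big\lVert v_\theta-\nm v\,\theta\big\rVert\le2r\delta.
\]

We claim that $\nm v-\nm u\le\eta$. If not, there is $u_1\succeq u$ with $\eta/2\le\nm{u_1}\le\nm v-\eta$. Indeed, take $u_1=u$ if $\nm u\ge\eta/2$. Otherwise choose a root $\alpha$ with $\ip{[u]}\alpha\ge0$ and add $\alpha/k$ to $[u]$ repeatedly until the norm is at least $\eta/2$. The norm stays below $\eta$, and each step raises $f$ by \eqref{T}. With $\theta=u_1/\nm{u_1}$ and $\lambda=\nm{u_1}/\nm v$, we have $1-\lambda\ge\eta/r$ and $\nm{u_1-\lambda v_\theta}\le2r\delta$. For $k$ large, Lemma~\ref{cone}(b) gives $v_\theta\succ u_1$. This contradicts $u_1\succeq u\succeq v\succ v_\theta$ and proves the claim. In particular $u\neq0$, and \eqref{near} holds for $v'=v_\theta$ with $\theta=u/\nm u$.

Now write $[u]=m+w$ and $[v']=m-w$. For $k$ large,
\[
\nm{m\pm Mw}\le r+3M\eta+O(\varepsilon)\le2r<r_0.
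\]
By \eqref{P2}, $m+Mw\succ m-Mw$. By \eqref{quad}, it follows that $M\big(\nm{[v']}^2-\nm{[u]}^2\big)\le D(2r)$. Hence $\nm v^2-\nm u^2\le D(2r)/M+O(\varepsilon)$.
\end{proof}

\begin{lemma}\label{out}
For each $\rho\in(r,R)$ there is $L=L(\pi,\rho)$ such that $D(\rho)\le L\,D(r)+O(1/k)$ for $k$ large.
\end{lemma}

\begin{proof}
The set $\Omega$ has an interior point of norm $\rho$, and $\dim V\ge2$. So we can fix three distinct unit vectors $\theta$ with $\rho\theta\in\Omega$. Let $2\psi$ be the smallest angle between two of them, and put $\beta=\sin\psi>0$. A non-zero vector makes an angle less than $\psi$ with at most one of the three. Hence, for any $u,v\in V$, one of them satisfies
\begin{equation}\label{far}
\nm{u-\tau\theta}\ge\beta\tau\quad\text{and}\quad\nm{v-\tau\theta}\ge\beta\tau\qquad\text{for all }\tau\ge0.
\end{equation}
It suffices to show that $D(\rho_2)\le6D(\rho_1)+O(1/k)$ whenever $r\le\rho_1<\rho_2\le\rho$ and $\rho_2^2-\rho_1^2\le\beta^2r^2/18$, since a fixed number of such steps leads from $r$ to $\rho$.

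Let $u\succeq v$ with $\nm u<\nm v\le\rho_2$, and put $\Delta=\nm v^2-\nm u^2$. If $\nm v\le\rho_1$, then $\Delta\le D(\rho_1)$. Otherwise take $\theta$ as in \eqref{far} and $\tau>0$ with $\tau^2=(\nm u^2+\nm v^2)/2$. Then $r^2/2\le\tau^2\le\rho_2^2$, so $\tau\theta\in\Omega$. We have $u\succeq\tau\theta$ or $\tau\theta\succeq v$. In either case we get a pair $p\succeq q$, of norms at most $\rho_2$, with
\[
\nm q^2-\nm p^2=\Delta/2,\qquad\nm q\ge r/2,\qquad\nm{p-q}^2\ge\beta^2r^2/2.
\]
Moreover,
\[
\Big\lVert\frac{2p+q}3\Big\rVert^2=\frac{2\nm p^2+\nm q^2}3-\frac29\nm{p-q}^2\le\rho_1^2-\frac{\beta^2r^2}{18},
\]
and the same bound holds for $(p+2q)/3$. Lemma~\ref{shrink} with $M=3$ gives points $p'\succeq q'$ within $O(1/k)$ of these two. Their norms are at most $\rho_1$ for $k$ large. By \eqref{quad}, $\Delta/6\le D(\rho_1)+O(1/k)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{T1}]
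Let $u,v\in\Omega_k$ with $u\succeq v$ and $\nm u^2\le t$. We must show that $\nm v\le\nm u+O(\varepsilon)$. All norms are at most $R$, so finitely many values of $k$ can be covered by enlarging $C$. We assume $k$ large.

\emph{Case $n=2$.} Here $V$ is a line. If $u\ne v$, choose the root $\alpha$ so that $u=a\alpha/k$ and $v=b\alpha/k$ with $a<b$. By Lemma~\ref{line}, $|b|-|a|\le\max(0,a+b)\le2k\varepsilon$, as required.

\emph{Case $n\ge3$.} Fix $\rho$ with $\max(\sqrt t,2r)<\rho<R$. Take $L$ from Lemma~\ref{out}, and then apply Lemma~\ref{in} with a fixed $M\ge2L$. This gives
\[
D(\rho)\le\frac LM\,D(2r)+O(\varepsilon)\le\frac12D(\rho)+O(\varepsilon),
\]
so $D(\rho)=O(\varepsilon)$.

Every $z\in\Omega_k$ with $u\succeq z$ has $\nm z\le\rho$. Otherwise, apply Lemma~\ref{cone}(a) repeatedly, starting from $z$. Since $f$ decreases strictly and $\Omega_k$ is finite, the sequence enters the ball of radius $\rho$. It does so at a point of norm $\rho-O(1/k)$, whence $D(\rho)\ge\rho^2-t-O(1/k)$. This is impossible for $k$ large.

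It remains to pass from squared norms to norms. We may assume $\nm v\ge c_0/k$. Lemma~\ref{cone}(a) gives $v'=v+O(1/k)$ in $\Omega_k$ with $u\succ v'$, so $\nm{v'}\le\rho$. We may also assume $\nm{v'}>\nm u$. Write $u=m+w$ and $v'=m-w$, so that $\nm m,\nm w\le\nm{v'}$. Let $M'=1$ if $\nm{v'}>r$. Otherwise let $M'$ be the largest power of 3 with $M'\nm{v'}\le r$. In both cases $M'\nm{v'}\ge r/3$, and the points $m\pm M'w$ lie in $\Omega$ and have norm at most $\rho$. By \eqref{P2} and \eqref{quad}, which have no error terms, $M'(\nm{v'}^2-\nm u^2)\le D(\rho)$. Therefore
\[
\nm{v'}-\nm u\le\frac{D(\rho)}{M'\nm{v'}}\le\frac{3D(\rho)}r=O(\varepsilon).
\]

\emph{Optimality.} Let $n\ge3$ and $f(u)=\nm u^2+u_1/k$. Pooling holds by \eqref{quad}. A transfer as in \eqref{T} lowers $\nm u^2$ by at least $\nm\alpha^2/k^2>1/k^2$ and changes $u_1/k$ by at most $1/k^2$, so Transfers holds too.

Let $\theta$ be the unit vector in the direction $\one1-\pi$. Then $\theta_1>0$ and $\ip\theta{\alpha_{23}}=0$. Fix $0<a<\min(r_0,\sqrt t)$. Put $u=[a\theta]$ and $z=[-(a-b/k)\theta]$, where the constant $b$ is large enough that $\nm z\le\nm u$. Then $\nm u^2-\nm z^2=O(1/k)$ and $\ip z{\alpha_{23}}=O(1/k)$. Add $\alpha_{23}/k$ to $z$ repeatedly, and stop at the first point $v$ with $\nm v^2\ge\nm u^2+a\theta_1/k$. The $h$th step adds $(2h\nm{\alpha_{23}}^2+O(1))/k^2$ to the squared norm, so there are $O(\sqrt k)$ steps. Hence $v=-a\theta+o(1)$ lies in $\Omega_k$ for $k$ large, and $\nm v^2-\nm u^2=(a\theta_1+o(1))/k$. It follows that
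\[
f(u)-f(v)=\frac{a\theta_1+o(1)}k>0\qquad\text{while}\qquad\nm v-\nm u=\frac{\theta_1+o(1)}{2k}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{T2}]
A measure of the stated form is homogeneous and ranks each $X_k$ as $\chi_0^2$ does, so it satisfies the four axioms.

Conversely, assume the first three. Then $F=f/s^\omega$ is invariant under replication. Suppose $\chi_0^2(x)>\chi_0^2(y)$, and choose $t$ strictly between these values. The samples $\lambda s(y)x$ and $\lambda s(x)y$ have the same size. For a large integer $\lambda$, Theorem~\ref{T1} applies to them and gives $F(x)>F(y)$.

Now add the Archimedean Property, and suppose that $\chi_0^2(x)=\chi_0^2(y)$ but $F(x)>F(y)$. After replication, $x$ and $y$ are distinct samples of equal size. By strict convexity of the squared norm, $\chi_0^2(\lambda x+y)<\chi_0^2(y)$ for every integer $\lambda\ge1$. By the previous paragraph, $f(\lambda x+y)<f(\lambda y+y)$ for all such $\lambda$, a contradiction. Thus $F$ is a strictly increasing function of $\chi_0^2$.
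\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{T3}]
Put $E=X_k-k\pi$ and $G(u)=f(k\pi+u)$ for $u\in E$. Since $k\pi_i\ge1$ for all $i$, the set $E$ contains $0$ and all roots. Elementary Balancedness says that
\[
G(u+\alpha)+G(u-\alpha)=2G(u)+2G(\alpha)
\]
whenever $\alpha$ is a root and $u,u\pm\alpha\in E$. As $G(0)=0$, taking $u=0$ gives $G(-\alpha)=G(\alpha)$. The quadratic form
\[
Q(u)=-\sum_{i<j}G(\alpha_{ij})\,u_iu_j
\]
therefore agrees with $G$ at all roots, and it satisfies the same equation. Let $\ell$ be the affine function on $V$ that equals $G-Q$ at the $n$ vertices $k\one i-k\pi$. Then $H=G-Q-\ell$ vanishes at the vertices and satisfies $H(u+\alpha)+H(u-\alpha)=2H(u)$.

We apply the usual discrete maximum principle. Among the maximizers of $H$ on $E$, take a point $u$ of largest norm. If it is not a vertex, the sample $k\pi+u$ has two positive counts, say in categories $i$ and $j$. Then $u\pm\alpha_{ij}$ lie in $E$ and are both maximizers, and one of them has larger norm than $u$. So $u$ is a vertex and $H\le0$. The same argument for $-H$ gives $H=0$. Thus $\ell=G-Q$ vanishes at $0$ and at all roots, so $\ell=0$ and $G=Q$. This proves (a).

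Under Restricted Inverse Effects, or automatically if $n=2$, there is $c>0$ with $G(\alpha_{ij})=c\,(1/\pi_i+1/\pi_j)$ for all $i\neq j$. Then
\[
Q(u)=-c\sum_i\frac{u_i}{\pi_i}\sum_{j\ne i}u_j=c\sum_i\frac{u_i^2}{\pi_i},
\]
that is, $f=ck\,\chi_1^2$ on $X_k$. Under Inverse Effects, $c$ does not depend on $\pi$. The converses in (b) and (c) follow by substitution.
\end{proof}

\end{document}
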